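# Minimax exponents for wavelet regression with polynomially mixing data, with and without the time order

Claude

*Autonomous unpublished manuscript*

**Abstract** We study regression from biased, strictly stationary data whose strong mixing coefficients are $O(k^{-\theta})$ and whose pair densities satisfy a Castellana–Leadbetter type bound. The design density and the weight are known and bounded above and below. The response transform is bounded, integrable and takes both signs. For every $\theta>0$, every $1\le p<\infty$ and every Besov ball, we determine the minimax $L^p$ risk up to a factor $\exp\{O((\ln\ln n)^2)\}$. For bounded responses we do the same for estimators that are symmetric in the observations. It follows that the mean integrated squared error keeps its i.i.d. exponent on all Besov balls if and only if $\theta\ge 8/7$. It also follows that for every $\theta\ge2$ there are $p>2$ and a ball on which the i.i.d. exponent is attainable, but not by any symmetric estimator.

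**Keywords** Regression estimation · $L^p$ risk · Minimax lower bound · Strong mixing · Symmetric estimator · Wavelet

**Mathematics Subject Classification** 62G08 · 62C20 · 42C40 · 62M10

## 1 Introduction and preliminary

Most results on curve estimation from mixing data give sufficient conditions for the i.i.d. rate. Examples are Viennet (1997) and Dedecker and Merlevède (2017) for the $L^p$ risk of linear estimators, Rio (2017) and Ammous et al. (2023) for the $L^2$ risk under summable strong mixing, and Tribouley and Viennet (1998) and Gannaz and Wintenberger (2010) for thresholding. Slower rates appear in Kulik and Raimondo (2009) for long memory errors, and in the empirical process bounds of Deb and Mukherjee (2024).

We work in the following model. The process $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, is strictly stationary with marginal density
$$f(x,y)=\omega(x,y)g(x,y)/\mu,\qquad (x,y)\in[0,1]^d\times\mathbb R. \tag{1}$$
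Here $g$ is the density of an unobserved pair $(U,V)$ and $\mu=E\omega(U,V)$. The weight $\omega$, the density $h$ of $U$ and a function $\rho$ are known. From $Z_1,\dots,Z_n$ we estimate
$$r(x)=E(\rho(V)\mid U=x). \tag{2}$$

Extending Chaubey et al. (2013), Kou and Liu (2018) bound the $L^p$ risk of two wavelet estimators under geometric mixing and a bound on pair densities. Their rates are slower than the i.i.d. ones for $p>2$, and their Remark 2 leaves lower bounds for mixing data open.

We find the minimax exponent for every polynomial mixing rate. We also find, for bounded responses, the best exponent of *symmetric* estimators, meaning those invariant under permutations of the sample. This class contains both estimators of Kou and Liu, with any tuning computed from the empirical measure. We know of no earlier determination of either exponent.

### 1.1 Wavelets and Besov spaces

Fix $s>0$, $H>0$, $\tilde p,q\in[1,\infty]$ and $p\in[1,\infty)$. The symbols $\lesssim,\gtrsim,\sim$ hide constants that depend only on the fixed ingredients of the problem, and $n$ is always large. Put
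$$\ell=\exp\{(\ln\ln n)^2\}=n^{o(1)},$$
and write $A\lessapprox B$ if $A\lesssim\ell^{C}B$ for a constant $C$.

Take a tensor product Daubechies basis of regularity greater than $s$. At level $j\ge0$ put $v=2^{-jd}$. Let $\Psi_{j,k}$, $k\in\Lambda_j$, list the wavelets $\psi(2^j\cdot-l)$ whose supports meet $[0,1]^d$, together with the corresponding scaling functions when $j=0$. Then
$$|\Lambda_j|\lesssim v^{-1},\qquad \sum_k|\Psi_{j,k}|\lesssim1,\qquad \int|\Psi_{j,k}|\lesssim v. \tag{3}$$
A bounded function $F$ supported in $[0,1]^d$ equals $\sum_{j,k}F_{j,k}\Psi_{j,k}$, where $F_{j,k}=v^{-1}\int F\Psi_{j,k}$.

**Lemma 1.1** (Härdle et al. 1998; Bennett and Sharpley 1988)

(i) $\|\sum_ka_k\Psi_{j,k}\|_p^p\lesssim v\sum_k|a_k|^p$.

(ii) $v^{1/\tilde p}\|(F_{j,k})_k\|_{\tilde p}\lesssim v^{s/d}\|F\|_{B^s_{\tilde p,q}}$.

(iii) For an integer $m>s$, $\ \|F\|_{B^s_{\tilde p,q}}\lesssim\|F\|_{\tilde p}^{1-s/m}\|F\|_{W^m_{\tilde p}}^{s/m}$.

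### 1.2 Problem and main theorem

The functions $h,\omega,\rho$ are fixed and Borel measurable. Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(Z_i,i\le0)$ and $B\in\sigma(Z_i,i\ge k)$. We assume:

**H1.** $h$ is bounded and bounded away from zero on $[0,1]^d$.

**H2.** $\omega$ is bounded and bounded away from zero.

**H3.** $|\rho|\le c_\rho$ and $\int|\rho|<\infty$. In a fixed bounded interval $\mathcal Y$, both $\{\rho>0\}$ and $\{\rho<0\}$ have positive measure.

**H4.** $\alpha(k)\le\gamma k^{-\theta}$ for $k\ge1$, where $\gamma,\theta>0$.

**H5.** For each $k\ge1$, $(Z_0,Z_k)$ has a density that differs from $f\otimes f$ by at most a fixed $c_*>0$.

These are the assumptions of Kou and Liu (2018), with polynomial instead of geometric decay in H4. The upper bound on $h$ and the sign condition on $\rho$ are additions, used only in the lower bounds.

Let $\mathcal P$ be the set of laws satisfying (1), H4 and H5 for which $r$, extended by zero, has $\|r\|_{B^s_{\tilde p,q}}\le H$. Let $\mathcal P_b\subset\mathcal P$ consist of those with $Y_i\in\mathcal Y$.

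**The estimators.** Put $F=r/\mu$ and $\hat\mu^{-1}=n^{-1}\sum_i1/\omega(Z_i)$. Since $F$ is bounded, Lemma 1.1(ii) gives a known constant $A$ such that the $i$-th largest of the $|F_{j,k}|$ at level $j$ is at most $M_j(i)$, where
$$M_j(x)=A\min\{1,\ v^{s/d}(xv)^{-1/\tilde p}\},\qquad x>0. \tag{4}$$
Define
$$\xi_{j,k}=\frac{\rho(y)\Psi_{j,k}(x)}{\omega(x,y)h(x)},\qquad \xi^\pm_{j,k}=\frac{c_\rho|\Psi_{j,k}(x)|\pm\rho(y)\Psi_{j,k}(x)}{\omega(x,y)h(x)}I_{\mathcal Y}(y)\ \ge0 .$$
By (1) and (2), $E\xi_{j,k}(Z_0)=vF_{j,k}$. On $\mathcal P_b$ we have $E\xi^\pm_{j,k}(Z_0)=v(\kappa_{j,k}/\mu\pm F_{j,k})$, where $\kappa_{j,k}=c_\rho v^{-1}\int_{[0,1]^d}|\Psi_{j,k}|\lesssim1$.

We use two preliminary estimates of $F_{j,k}$. For the first, let $K=2\lceil\ln n\rceil+1$, let $T$ be the largest power of two not exceeding $n/(2K)$, and let $I_l=((2l-2)T,(2l-1)T]$. Set
$$\tilde F_{j,k}=\operatorname*{median}_{1\le l\le K}\ \frac1{Tv}\sum_{i\in I_l}\xi_{j,k}(Z_i). \tag{5}$$
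The second is symmetric:
$$\tilde F_{j,k}=\operatorname{median}\{0,F^+_{j,k},F^-_{j,k}\},\qquad F^\pm_{j,k}=\pm\Big(\frac1{nv}\sum_{i=1}^n\xi^\pm_{j,k}(Z_i)-\frac{\kappa_{j,k}}{\hat\mu}\Big). \tag{6}$$
In either case let $i(k)$ be the rank of $|\tilde F_{j,k}|$ within level $j$, largest first, with ties broken by index. With $2^{Jd}\sim n$, put
$$\hat F_{j,k}=\operatorname{sign}(\tilde F_{j,k})\min\{|\tilde F_{j,k}|,4M_j(i(k))\},\qquad \hat r=\hat\mu\sum_{j\le J}\sum_k\hat F_{j,k}\Psi_{j,k}. \tag{7}$$

**The exponents.** Let $\vartheta=\min\{\theta,1\}$, and let $\Gamma$ be the segment of pairs $(\lambda,\beta)$ with $0\le\lambda\le1$ and $\beta=s/d-\lambda/\tilde p\ge0$. Such a pair describes bumps of volume $v$ and height $v^\beta$ that fill a total volume $v^\lambda$. With $\min\emptyset=\infty$, define
$$\nu_0=\min_{\Gamma}\frac{\beta+\lambda/p}{1+2\beta}, \tag{8a}$$
$$\nu_1=\min_{\Gamma,\ \lambda\le\beta}\frac{\theta(\beta+\lambda/p)}{\lambda+(1+2\theta)\beta-\vartheta(\beta-1)_+}, \tag{8b}$$
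$$\nu_2=\min_{\Gamma,\ \beta\le1}\frac{\theta\big(\beta+(\lambda+1-\beta)/p\big)}{1+\lambda+\theta(1+\beta)}. \tag{8c}$$
Each minimum over a nonempty range is attained at an end of the range or at $\beta=1$. Finally put
$$\nu=\min\{\nu_0,\nu_1,\theta/p\},\qquad \nu_{\rm sym}=\min\{\nu,\nu_2\}.$$

**Main Theorem** *Assume H1–H5, with any $\theta>0$, $s>0$, $\tilde p,q\in[1,\infty]$ and $1\le p<\infty$. For $\mathcal Q=\mathcal P$ and for $\mathcal Q=\mathcal P_b$,*
$$n^{-p\nu}\lesssim\inf_{\hat r}\sup_{\mathcal Q}E\int_{[0,1]^d}|\hat r-r|^p\lessapprox n^{-p\nu}. \tag{9a}$$
*For symmetric estimators,*
$$n^{-p\nu_{\rm sym}}\lesssim\inf_{\hat r\ {\rm symmetric}}\ \sup_{\mathcal P_b}E\int_{[0,1]^d}|\hat r-r|^p\lessapprox n^{-p\nu_{\rm sym}}. \tag{9b}$$
*The upper bounds are attained by (7), based on (5) and on (6) respectively.*

The number $\nu_0$ is the i.i.d. exponent. For $s>d/\tilde p$ it has the familiar form (Donoho et al. 1996)
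$$\nu_0=\min\Big\{\frac{s}{2s+d},\ \frac{s-d/\tilde p+d/p}{2(s-d/\tilde p)+d}\Big\}.$$

**Corollary 1.1**

(i) *If $\theta\ge2$, then $\nu=\min\{\nu_0,\theta/p\}$. If also $p\le2$, then $\nu_{\rm sym}=\nu=\nu_0$.*

(ii) *Let $p=2$. Then $\nu=\nu_0$ for all $s$ and $\tilde p$ if and only if $\theta\ge8/7$.*

(iii) *Let $\theta\ge2$, $0<\beta_0<1/(\theta-1)$, $\tilde p=1$, $s=d(1+\beta_0)$ and $p=2\theta+(\theta-1)/\beta_0$. Then $\nu_{\rm sym}<\nu=\nu_0$.*

**Remark 1** Geometric mixing implies H4 for every $\theta$, and our lower bound $n^{-p\nu_0}$ uses i.i.d. data. So under geometric mixing the exponent is $\nu_0$ for all $p$, and the extra term $dI_{\{p>2\}}$ in the rates of Kou and Liu (2018) is not intrinsic. The change at $p=2$ that they point to does occur under polynomial mixing, by (i) and (iii).

**Remark 2** For $\theta=2$, $s=3d/2$, $\tilde p=1$ and $p=6$, the rates in (9a) and (9b) are $n^{-2}$ and $n^{-9/5}$. For slower mixing a gap occurs even for the $L^2$ risk on Hölder balls: $\theta=1/2$, $s=d/2$, $\tilde p=\infty$ and $p=2$ give $n^{-1/2}$ and $n^{-3/7}$. In both examples the first rate is the i.i.d. one.

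**Remark 3** The estimators use $s$, $\tilde p$ and $H$, but not $\theta$ or $p$. We do not treat adaptation to the ball or the exact subpolynomial factor. For unbounded responses, only the lower bound in (9b) is asserted.

## 2 Three propositions

The first two propositions control partial sums in many cells at once, and the third constructs the processes for the lower bounds.

Several ingredients are borrowed. Summing covariances over a basis is the device behind the $L^2$ bounds in Rio (2017, Chap. 1). The squaring step in Proposition 2.2 follows the idea of Hoffmann-Jørgensen (1974). The median of means (5) is classical, and Lovas and Tukora (2026) study it under strong mixing. Rare long excursions are a standard source of mixing counterexamples (Doukhan et al. 1994). In an unordered sample they resemble Huber contamination, for which see Chen et al. (2016) and Uppal et al. (2020).

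**Lemma 2.1** *Let $U_k$ and $V_k$ be finitely many complex variables, measurable for $\sigma(Z_i,i\le0)$ and $\sigma(Z_i,i\ge t)$ respectively. If $\sum_k|U_k|^2\le a^2$ and $\sum_k|V_k|^2\le b^2$ almost surely, then*
$$\sum_k|\operatorname{cov}(U_k,V_k)|\lesssim ab\,\alpha(t),$$
*where $\operatorname{cov}(U_k,V_k)=EU_kV_k-EU_k\,EV_k$.*

*Proof* For bounded Hilbert space valued variables $\mathbf U,\mathbf V$ with this measurability, Dehling and Philipp (1982) prove
$$|E\langle \mathbf U,\mathbf V\rangle-\langle E\mathbf U,E\mathbf V\rangle|\le C\alpha(t)\|\mathbf U\|_\infty\|\mathbf V\|_\infty$$
with an absolute constant $C$. Apply this to the real and imaginary parts, after changing signs of coordinates so that all covariances are nonnegative. □

In the next two propositions, $0<v\le1$ and $(\xi_k)_{k\in\Lambda}$ is any family of functions with
$$|\Lambda|\lesssim v^{-1},\quad\sum_k|\xi_k|\lesssim1,\quad E|\xi_k(Z_0)|\lesssim v,\quad E|\xi_k(Z_0)\xi_k(Z_i)|\lesssim v^2\quad(i\ge1). \tag{10}$$
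By H5, the last expectation is at most $(E|\xi_k(Z_0)|)^2+c_*(\int|\xi_k|)^2$. So (3) and H1–H3 give (10) for $(\xi_{j,k})_k$ and for $(\xi^\pm_{j,k})_k$. It also holds with $v=1$ for the single function $1/\omega$.

For an integer interval $I$ let
$$S_k(I)=\sum_{i\in I}\big(\xi_k(Z_i)-E\xi_k(Z_i)\big),$$
and let $A_k(I)$ be the sum of the absolute values of these terms. For disjoint $I$ and $I'$, (10) gives
$$\sum_kA_k(I)\lesssim|I|,\qquad EA_k(I)\lesssim|I|v,\qquad EA_k(I)A_k(I')\lesssim|I||I'|v^2. \tag{11}$$

**Proposition 2.1** *Assume H4 and (10). Let $0<\delta\lesssim1$, $nv\delta^2\ge\ell^8$ and $L=nv\delta$. There is a nonrandom set $\mathcal B\subset\Lambda$ such that*
$$P\big(|S_k(I)|>L/\ell^3\big)\le\frac{|I|}{n\ell} \tag{12}$$
*whenever $k\notin\mathcal B$ and $|I|\le2n$ is a power of two. Either $\mathcal B$ is empty, or*
$$(n\delta^2)^{1+\theta}\lessapprox n\quad\text{and}\quad v|\mathcal B|\lessapprox\delta^{-1}(n\delta^2)^{-\theta}\min\{1,\delta/v\}^\vartheta. \tag{13}$$

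*Proof* In this proof $t,t',T,T'$ are powers of two not exceeding $2n$. Put $L_0=L/\ell^3$, and for $|u|\le2/L_0$ let $\Phi_{k,T}(u)=E\exp\{\mathrm iuS_k((0,T])\}$. By the truncation inequality for characteristic functions, $P(|S_k((0,T])|>L_0)$ is at most twice the average of $|1-\Phi_{k,T}(u)|$ over these $u$.

The summands are centred, so $|1-\Phi_{k,1}|\lesssim v/L_0^2$. By stationarity, $\Phi_{k,2T}=\Phi_{k,T}^2+C_{k,T}$, where
$$C_{k,T}=\operatorname{cov}\big(e^{\mathrm iuS_k((-T,0])},e^{\mathrm iuS_k((0,T])}\big).$$
Hence $|1-\Phi_{k,2T}|\le2|1-\Phi_{k,T}|+|C_{k,T}|$, and
$$\frac{|1-\Phi_{k,T}|}{T}\lesssim\frac v{L_0^2}+\sum_{T'<T}\frac{|C_{k,T'}|}{T'}. \tag{14}$$

To bound $C_{k,T}$, use the telescoping sum
$$e^{\mathrm iuS_k((0,T])}-1=\sum_{t\le T}\Delta_{k,t},\qquad\Delta_{k,t}=\big(e^{\mathrm iuS_k((t/2,t])}-1\big)e^{\mathrm iuS_k((t,T])}.$$
Define $\Delta'_{k,t'}$ in the same way after the reflection $i\mapsto1-i$. Then $C_{k,T}=\sum_{t,t'\le T}\operatorname{cov}(\Delta'_{k,t'},\Delta_{k,t})$. The two variables in each covariance depend on times at least $\max\{t,t'\}/2$ apart. Also $|\Delta_{k,t}|\le\min\{2,|u|A_k((t/2,t])\}$, so (11) gives
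$$\sum_k|\Delta_{k,t}|^2\lesssim(t/L_0)\min\{1,t/L_0\}.$$
Suppose $t'\le t$, the other case being symmetric. By (11) and Lemma 2.1,
$$|\operatorname{cov}(\Delta'_{k,t'},\Delta_{k,t})|\lesssim\min\{(tv/L_0)^2,t^{-\theta}\},$$
$$\sum_k|\operatorname{cov}(\Delta'_{k,t'},\Delta_{k,t})|\lesssim t^{-\theta}(t/L_0)\min\{1,t/L_0\}.$$

Insert this expansion in (14), average over $u$, and group the terms by $\max\{t,t'\}$. Since $\sum_{T'\ge t}1/T'\le2/t$, we get
$$P\big(|S_k((0,T])|>L_0\big)\lesssim\frac Tn\Big(\frac{\ell^6}{nv\delta^2}+\sum_te_{k,t}\Big),$$
with nonnegative numbers $e_{k,t}$ that do not depend on $T$ and satisfy
$$e_{k,t}\lessapprox\min\Big\{\frac t{n\delta^2},\frac n{t^{1+\theta}}\Big\},\qquad v\sum_ke_{k,t}\lessapprox\frac{t^{-\theta}}\delta\min\{1,t/L\}^\vartheta. \tag{15}$$

Let $\mathcal B_t=\{k:e_{k,t}>\ell^{-2}\}$ and $\mathcal B=\bigcup_t\mathcal B_t$. There are $O(\ln n)$ values of $t$, so (12) holds outside $\mathcal B$. If $\mathcal B_t$ is nonempty, (15) gives $n\delta^2\lessapprox t$ and $t^{1+\theta}\lessapprox n$, which proves the first part of (13). Moreover $|\mathcal B_t|\le\ell^2\sum_ke_{k,t}$. The last bound in (15) is nonincreasing in $t$ because $\vartheta\le\theta$. We may therefore replace $t$ there by $n\delta^2$, which proves the second part. □

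Outside $\mathcal B$, a much stronger bound holds.

**Proposition 2.2** *In the setting of Proposition 2.1, write $S_k=S_k([1,n])$. For $\mathcal S\subset\Lambda\setminus\mathcal B$ and $w=v|\mathcal S|$,*
$$v\sum_{k\in\mathcal S}P(|S_k|>L/\ell)\lessapprox n^{-\theta}+\delta^{-1}\min\Big\{L^{-\theta},\Big(\frac w{n\delta}\Big)^{\theta/(1+\theta)}\Big\}. \tag{16}$$
*If all $\xi_k$ are nonnegative, then also*
$$v\sum_{k\notin\mathcal B}P(S_k<-L/\ell)\lessapprox n^{-\theta}\delta^{-1-\theta}. \tag{17}$$

*Proof* Fix a sign $\pm$ and a power of two $N\in[n,2n)$. A dyadic interval is an interval $((l-1)t,lt]\subset(0,N]$ with $t$ a power of two. A *$t$-pair* consists of two dyadic intervals of length $t$ at a distance between $2t$ and $8t$. There are $O(n/t)$ such pairs. For dyadic $I$, let $D_k(I,x)$ be the event that $\pm S_k(I')>x$ for some dyadic $I'\subset I$.

*Step 1.* We claim that there is a constant $C_1$ with the following property. If $x$ is large and $\pm S_k(I_0)>C_1x\ln n$ for an interval $I_0\subset(0,N]$, then $D_k(I,x)\cap D_k(I',x)$ occurs for some pair $(I,I')$. This pair lies in $I_0$ if $I_0$ is dyadic.

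Let $i_0$ be the first point at which the signed partial sum along $I_0$ exceeds half of $C_1x\ln n$. Delete the points within distance $3$ of $i_0$. The summands are bounded, so the parts of $I_0$ that remain on the left and on the right both have signed sum above $C_1x\ln n/3$.

Partition each part into the maximal dyadic subintervals $I$ with $4|I|\le\operatorname{dist}(I,i_0)$. The parent of such an interval either leaves the part or is within $8|I|$ of $i_0$. So each length occurs $O(1)$ times. If $C_1$ is large, one interval on each side therefore has signed sum above $x$.

Choose the power of two $t$ for which the distance between these two intervals lies in $[4t,8t)$. Both have length at most $t$, and their dyadic ancestors of length $t$ form the required pair.

*Step 2.* Fix $k\notin\mathcal B$ and put
$$\Sigma_1(x)=\sum_{I\ {\rm dyadic}}P(\pm S_k(I)>x),\qquad\Sigma_2(x)=\sum_{\rm pairs}P\big(D_k(I,x)\cap D_k(I',x)\big).$$
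Let $e'_{k,t}(x)$ be the sum, over all $t$-pairs, of the absolute covariance of the indicators of these two events. A pair lies in $O(\ln n)$ dyadic intervals, and $\sum_{|I|=t}P(D_k(I,x))\le\Sigma_1(x)$. Hence
$$\Sigma_1(C_1x\ln n)\lesssim\Sigma_2(x)\ln n,\qquad\Sigma_2(x)\lesssim\Sigma_1(x)^2\ln n+\sum_te'_{k,t}(x). \tag{18}$$

Let $x_i=(C_1\ln n)^iL/\ell^3$ and $R=\lceil\log_2\ln n\rceil$. Then $x_0\gtrsim\ell^5$ and $x_{R+1}\le L/\ell$. Put
$$E_k=\sum_{i\le R}\sum_te'_{k,t}(x_i),\qquad z_i=2W\Sigma_1(x_i),$$
where $W$ is a large constant multiple of $(\ln n)^2$. By (18),
$$z_{i+1}\le z_i^2/2+2W^2E_k\le\max\{z_i^2,4W^2E_k\}.$$
By (12), $z_0\lesssim(\ln n)^3/\ell\to0$, so $z_0^{2^R}\le n^{-\theta}$. If $4W^2E_k\le1$, induction gives $z_R\le\max\{n^{-\theta},4W^2E_k\}$. By Step 1 with $I_0=[1,n]$, we have $P(\pm S_k>L/\ell)\le\Sigma_2(x_R)$. So (18) yields
$$P(\pm S_k>L/\ell)\lessapprox n^{-\theta}+E_k. \tag{19}$$
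If $4W^2E_k>1$, then (19) is trivial.

*Step 3.* The indicator of $D_k(I,x)$ is at most $A_k(I)/x$. So at most $O(t/x)$ of these events occur in a given interval of length $t$. For $x=x_i$, (11) and Lemma 2.1 give
$$e'_{k,t}(x)\lessapprox\frac t{n\delta^2},\qquad v\sum_ke'_{k,t}(x)\lessapprox\frac{t^{-\theta}}\delta .$$
Thus $v\sum_{k\in\mathcal S}e'_{k,t}(x)\lessapprox\delta^{-1}\min\{wt/(n\delta),t^{-\theta}\}$. This minimum is at most $(w/(n\delta))^{\theta/(1+\theta)}$, and the events are empty unless $L\lessapprox t$. Now (19) gives (16).

If $\xi_k\ge0$, then $-S_k(I)\lesssim|I|v$. For the negative sign the events are then empty unless $n\delta\lessapprox t$, which gives (17). □

We turn to the construction. By H3 there is a bounded density $\chi_0$ on $\mathcal Y$ with $\int\rho\chi_0=0$, and a function $\chi_1$ with
$$|\chi_1|\lesssim\chi_0,\qquad\int\chi_1=0,\qquad\int\rho\chi_1=1.$$
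Both are linear combinations of the uniform densities on $\mathcal Y\cap\{\rho>0\}$ and $\mathcal Y\cap\{\rho<0\}$. Put $\mu_0=\int\omega h\chi_0$ and $f_0=\omega h\chi_0/\mu_0$.

Let $Q_1,\dots,Q_m\subset[0,1]^d$ be disjoint dyadic cubes of volume $v$, and put $w=mv$. Let $f_k$ be $f_0$ conditioned on $x\in Q_k$, so that $f_k\sim f_0I_{Q_k}/v$.

Fix two nonzero smooth bumps with disjoint supports in $(0,1)^d$ and rescale them to $Q_k$. Some combination $\phi_k$ of them, with a unit vector of coefficients, makes $u_k=\omega h\phi_k\chi_1/\mu_0$ integrate to zero. If the fixed bumps are small enough, then $|u_k|\le vf_k$. Hence
$$f_k^\eta=f_k+\eta u_k/v,\qquad|\eta|\le1,$$
is a density bounded by $O(1/v)$.

Whenever $f_0+\sum_ka_ku_k$ is nonnegative, it has the form (1) with $\mu=\mu_0$, $r=\sum_ka_k\phi_k$ and $g=h(\chi_0+r\chi_1)$. By scaling and Lemma 1.1(iii),
$$\|\phi_k\|_p^p\sim v,\qquad\Big\|\sum_ka_k\phi_k\Big\|_{B^s_{\tilde p,q}}\lesssim v^{-s/d}w^{1/\tilde p}\max_k|a_k|. \tag{20}$$

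The *burst process* has as parameters integers $t\ge1$ and $1\le m'\le m$, a number $\pi\ge0$, numbers $a_k$, and the laws of variables $\eta_k\in[-1,1]$. Put $w'=m'v$ and $\pi'=1-(1-\pi/t)^t$, so that $\pi/2\le\pi'\le\pi$ for $\pi\le1$. It is generated as follows.

1. Independently at each time, a burst starts with probability $\pi/t$.
2. Each burst independently draws a uniform $m'$-subset $\mathcal K$ of the cubes and independent variables $\eta_k$, $k\in\mathcal K$. Its density is $G=m'^{-1}\sum_{k\in\mathcal K}f_k^{\eta_k}$.
3. Let $G_i$ be the density of the latest burst started in $(i-t,i]$. If there is none, let $G_i=f_*:=(f_0-\pi'm^{-1}\sum_{k=1}^mf_k)/(1-\pi')$.
4. Given the bursts, the $Z_i$ are independent with densities $\frac12(f_0+\sum_ka_ku_k)+\frac12G_i$.

**Proposition 2.3** *There is $c_0>0$ with the following property. If*
$$\pi\le c_0\min\{t^{-\theta},ww'\},\qquad|a_k|+\pi|E\eta_k|/w\le c_0\min\{1,v^{s/d}w^{-1/\tilde p}\}\quad\text{for all }k,$$
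*then the burst process belongs to $\mathcal P_b$, and $r=\frac12\sum_k(a_k+\pi'E\eta_k/w)\phi_k$.*

*Proof* We have $m^{-1}\sum_kf_k\lesssim f_0/w$ and $\sum_k|u_k|\lesssim f_0$. For small $c_0$, both $f_*$ and $f_0+\sum_ka_ku_k$ are therefore densities bounded by $2f_0$. The process is strictly stationary, with marginal density
$$f_0+\tfrac12\sum_k(a_k+\pi'E\eta_k/w)u_k.$$
This identifies $r$, and (20) places it in the Besov ball.

The past $(Z_l)_{l\le0}$ and the future $(Z_l)_{l\ge i}$ are independent when $i\ge t$. For $1\le i<t$, generate a second future after erasing all bursts that start at times $\le0$. It is independent of the past, and it can be coupled to equal the true future outside an event of probability at most $\pi$. Hence $\alpha(i)\le2\pi\le\gamma i^{-\theta}$, which is H4.

At $(z,z^*)$, the density of $(Z_0,Z_i)$ minus the product of its marginals equals $\frac14\operatorname{cov}(G_0(z),G_i(z^*))$. A given cube belongs to $\mathcal K$ with probability $w'/w$, and $G\lesssim1/w'$. So
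$$\operatorname{var}G_0(z)\le\pi E(G(z)-f_*(z))^2\lesssim\pi/(ww')\le c_0.$$
The Cauchy–Schwarz inequality gives H5 when $c_0$ is small. □

## 3 Proof of main theorem

We begin with two deterministic lemmas. The first describes the effect of the clipping in (7). Fix a level $j$ and drop it from the notation. For $\delta>0$ put
$$N(\delta)=\#\{k:|\tilde F_k-F_k|>\delta\},\qquad N'(\delta)=\#\{k:|\hat F_k-F_k|>3\delta\}.$$
Let $m(\delta)$ be the largest integer $1\le i\le|\Lambda|$ with $\delta\le6M(i)$, or $0$ if there is none.

**Lemma 3.1** *We have $N'(\delta)\le\min\{m(\delta),3N(\delta)\}$ and $\#\{k:|F_k|>\delta/6\}\le m(\delta)$.*

*Proof* The last claim follows from (4). Note that $M$ is nonincreasing and $M(x/2)\le2M(x)$.

Suppose $|\tilde F_k-F_k|\le\delta$ and $k$ has rank $i>2N(\delta)$. If $|\tilde F_k|\le2\delta$, clipping moves it by at most $2\delta$. Otherwise, more than half of the $i$ top ranked indices $k'$ satisfy $|F_{k'}|\ge|\tilde F_k|-\delta>|\tilde F_k|/2$. Then $|\tilde F_k|\le2M(i/2)\le4M(i)$, and no clipping occurs. In both cases $|\hat F_k-F_k|\le3\delta$. Hence $N'\le3N$.

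If $N'\ge1$, then at least $N'/2$ entries of one of the vectors $(F_k)$, $(\hat F_k)$ exceed $3\delta/2$ in modulus. So $3\delta/2\le4M(N'/2)\le8M(N')$, and $N'\le m(\delta)$. □

**Lemma 3.2** *Let $0\le c\le a$, $b\ge0$ and $sa/d\le b+c/\tilde p$.*

(i) *If $a+2b\ge1$, then $pb+c\ge p\nu_0$.*

(ii) *If $2(1+\theta)b\ge\theta$ and $c+(1+2\theta)b-\vartheta(b-a)_+\ge\theta$, then $pb+c\ge p\nu_1$.*

(iii) *Put $z_1=\theta(1-a-b)-b$ and $z_2=\frac\theta{1+\theta}(1+c-b)-b$. If $z\ge\max\{c,z_1,z_2\}$, then $pb+z\ge\min\{\theta,p\nu_1,p\nu_2\}$.*

*Proof* Increasing $a$ until $sa/d=b+c/\tilde p$ preserves all hypotheses. So we may assume $(b,c)=(a\beta,a\lambda)$ with $(\lambda,\beta)\in\Gamma$. Then (i) is immediate, and so is (ii) when $\lambda\le\beta$.

If $\lambda>\beta$, then $\Gamma$ contains a point with equal coordinates. Evaluating (8b) there gives
$$p\nu_1\le\frac{(p+1)\theta}{2+2\theta}\le(p+1)b\le pb+c .$$
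This completes (ii).

For (iii), fix $(\lambda,\beta)$ and regard $b,c,z_1,z_2$ as affine functions of $a\ge0$. At $a=0$ we have $pb+z_1=\theta$.

Suppose $\beta>1$, so that $\lambda<\beta$. Then $z_1=c$ at
$$a_1=\theta/\big(\lambda+(1+2\theta)\beta-\theta(\beta-1)\big).$$
Since $\vartheta\le\theta$, we have $pb+c\ge p\nu_1$ for $a\ge a_1$. On $[0,a_1]$ the affine function $pb+z_1$ is therefore at least $\min\{\theta,p\nu_1\}$.

Suppose $\beta\le1$. At $a_*=\theta/(1+\lambda+\theta(1+\beta))$ we have $z_1=z_2=c+a-b\ge c$ and $pb+z_1\ge p\nu_2$. So $pb+z_1$ gives the claim on $[0,a_*]$. The slope of $pb+z_2$ is
$$(p-1)\beta+\frac\theta{1+\theta}(\lambda-\beta).$$
If $\lambda\ge\beta$ it is nonnegative, and we are done. If $\lambda<\beta$, then $z_2=c$ at $a_2=\theta/(\lambda+(1+2\theta)\beta)\ge a_*$, and $pb+c\ge p\nu_1$ for $a\ge a_2$. On $[a_*,a_2]$ use the affine function $pb+z_2$. □

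Each part of Lemma 3.2 bounds a linear function on a nonempty polyhedron. By linear programming duality, if its hypotheses hold up to errors $O(\epsilon)$, so does its conclusion. We use this with $\epsilon=\ln\ell/\ln n$.

**Proof of the upper bounds**

*Step 1: the normalising constant.* Taking $\lambda=0$ in (8a) and (8b) shows $\nu\le\min\{1/2,\theta/(1+\theta)\}$. Hence, for $\delta\lesssim1$,
$$\delta^p\min\{1,n^{-\theta}\delta^{-1-\theta}\}\lesssim n^{-\theta}+n^{-p\theta/(1+\theta)}\lesssim n^{-p\nu}. \tag{21}$$
Apply Propositions 2.1 and 2.2 to $1/\omega$ with $v=1$. If $\delta\ge\ell^C(n^{-1/2}+n^{-\theta/(1+\theta)})$ with $C$ large, (13) forces $\mathcal B=\emptyset$. Then (16) gives $P(|\hat\mu^{-1}-\mu^{-1}|>\delta)\lessapprox n^{-\theta}\delta^{-1-\theta}$. Summing over dyadic $\delta$ and using (21), we get
$$E|\hat\mu^{-1}-\mu^{-1}|^p\lessapprox n^{-p\nu}. \tag{22}$$

*Step 2: reduction to one level and one error size.* By (4),
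$$iv\,M_j(i)^p\lesssim\max_\Gamma v^{\lambda+p\beta}\le v^{p\nu_0}\qquad(1\le i\le|\Lambda_j|).$$
So $v\sum_k|F_{j,k}|^p\lesssim(j+1)v^{p\nu_0}$. By Lemma 1.1(i), the levels $j>J$ of $F$ have total $L^p$ norm $\lessapprox n^{-\nu_0}$.

At a level $j\le J$,
$$v\sum_k|\hat F_k-F_k|^p\lesssim n^{-p}+\sum_\delta\delta^pvN'(\delta),$$
where $\delta$ runs over the powers of two between $1/n$ and a constant. Both $\mu$ and $\hat\mu$ are bounded above and below. In view of (22), it remains to bound $\delta^pv\,EN'(\delta)$ for each of the $O((\ln n)^2)$ pairs $(j,\delta)$.

Write $v=n^{-a}$ and $\delta=n^{-b}$. If $1\le i\le m(\delta)$ and $iv=n^{-c}$, then $(a,b,c)$ satisfies the standing hypotheses of Lemma 3.2 up to $O(1/\ln n)$.

If $nv\delta^2<\ell^8$, Lemmas 3.1 and 3.2(i) give
$$\delta^pvN'(\delta)\le\delta^pv\,m(\delta)\lessapprox n^{-p\nu_0}.$$
Assume from now on that $nv\delta^2\ge\ell^8$. For the estimate (5), let $\mathcal B$ be the set of Proposition 2.1 for $(\xi_{j,k})_k$. For (6), let it be the union of the two sets for $(\xi^\pm_{j,k})_k$. By Lemma 3.1,
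$$EN'(\delta)\le3\min\{m(\delta),|\mathcal B|\}+3\sum_{k\notin\mathcal B}P(|\tilde F_k-F_k|>\delta). \tag{23}$$
By (13) and Lemma 3.2(ii), the first term times $\delta^pv$ is $\lessapprox n^{-p\nu_1}$. We now bound the second.

*Step 3: the estimate (5).* Fix $k\notin\mathcal B$ and let $D_l=\{|S_k(I_l)|>Tv\delta\}$. Since $Tv\delta\ge L/\ell^3$, (12) gives $\sum_lP(D_l)\le1/\ell$.

Let $p_i$ be the probability that at least $i$ of the $D_l$ occur. Split this event according to the index of the $i$-th occurrence. The blocks are more than $T$ apart, so
$$p_i\le p_{i-1}/\ell+K\alpha(T).$$
Therefore
$$P(|\tilde F_k-F_k|>\delta)\le p_{\lceil\ln n\rceil}\le\ell^{-\ln n}+2K\alpha(T)\lessapprox n^{-\theta}.$$
Since $v|\Lambda_j|\lesssim1$, this proves the upper bound in (9a).

*Step 4: the estimate (6).* Let $S_k^\pm$ be the centred sum of $\xi^\pm_{j,k}$ over $[1,n]$. Then
$$F_k^\pm-F_k=\pm\big(S_k^\pm/(nv)-\kappa_k(\hat\mu^{-1}-\mu^{-1})\big).$$
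By Markov's inequality and (22), the event $\max_k\kappa_k|\hat\mu^{-1}-\mu^{-1}|>\delta/4$ contributes $\lessapprox n^{-p\nu}$ to $\delta^pv$ times the sum in (23). By (17) and (21), so do the events $S_k^\pm<-L/4$.

Outside these events, $F_k^+\ge F_k-\delta/2$ and $F_k^-\le F_k+\delta/2$. So the segment joining $F_k^-$ and $F_k^+$ contains a point within $\delta/2$ of $F_k$. As $\tilde F_k$ is the point of this segment nearest to zero, $|\tilde F_k|\le|F_k|+\delta/2$. Hence $|\tilde F_k-F_k|\le\delta$ if $|F_k|\le\delta/6$.

There remains the set $\mathcal S=\{k\notin\mathcal B:|F_k|>\delta/6\}$, which has at most $m(\delta)$ elements. For these $k$, an error above $\delta$ requires $|S_k^+|>L/4$ or $|S_k^-|>L/4$. With $w=v|\mathcal S|$, (16) bounds their contribution, in the sense of $\lessapprox$, by
$$n^{-\theta}+\delta^p\min\Big\{w,\ \frac{(nv\delta)^{-\theta}}\delta,\ \frac1\delta\Big(\frac w{n\delta}\Big)^{\theta/(1+\theta)}\Big\}.$$
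By Lemma 3.2(iii) this is $\lessapprox n^{-p\nu_{\rm sym}}$. This proves the upper bound in (9b). □

**Proof of the lower bounds**

We use Assouad's method (Tsybakov 2009). Consider burst processes indexed by $\sigma\in\{-1,1\}^m$, with $r=\delta'\sum_k\sigma_k\phi_k$. Suppose that whenever two indices differ in one coordinate, the two laws of the data used by the estimator have overlap $\int\min\{dP,dP'\}\ge\tau$. By convexity,
$$\int_{Q_k}|\hat r-\delta'\phi_k|^p+\int_{Q_k}|\hat r+\delta'\phi_k|^p\ge2\delta'^p\|\phi_k\|_p^p .$$
Averaging over $\sigma$ and summing over $k$ gives
$$\max_\sigma E\int_{[0,1]^d}|\hat r-r|^p\gtrsim w\delta'^p\tau. \tag{24}$$
Recall also that the overlap is at least $\frac12e^{-\mathrm{KL}}$, where KL is the Kullback–Leibler divergence.

In Steps 2–4, $(\lambda,\beta)$ attains the relevant minimum in (8a)–(8c), $v$ is the volume of a dyadic cube, $m=\lfloor v^{\lambda-1}\rfloor$ and $\delta=v^\beta$. Thus
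$$w\sim v^\lambda,\qquad\delta\le\min\{1,v^{s/d}w^{-1/\tilde p}\}.$$
The letters $c$ and $c'$ now denote small positive constants. Unless stated otherwise, $m'=1$.

*Step 1: the exponent $\theta/p$.* Take $m=v=1$, $t=2n$, $\pi=cn^{-\theta}$, $a_1=c\sigma_1$ and $\eta_1=-c\sigma_1$. Proposition 2.3 applies, with $\delta'\sim1$. With probability $\gtrsim n^{-\theta}$ a burst starts in $(-n,0]$. On this event the sample is i.i.d. with density $f_0$, for either sign. So (24) gives $n^{-\theta}$.

*Step 2: the exponent $\nu_0$.* Take $\pi=0$, $a_k=c\delta\sigma_k$ and $v\sim n^{-1/(1+2\beta)}$. The data are i.i.d., and neighbouring laws have $\mathrm{KL}\lesssim nv\delta^2\sim1$. So (24) gives $w\delta^p\sim n^{-p\nu_0}$.

*Step 3: the exponent $\nu_1$.* Here the signal is carried by the bursts alone. Choose $v$ with
$$v^{\lambda+(1+2\theta)\beta-\vartheta(\beta-1)_+}\sim n^{-\theta}.$$
Let $m'=\lfloor\max\{1,\delta/v\}\rfloor$. Then $m'\le m$ because $\lambda\le\beta$, and $w'\sim\max\{v,\delta\}$. Put
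$$(\pi_0,t)=\begin{cases}(ww',\ \lceil n\delta^2\rceil),&\theta\ge1,\\ (w\delta,\ \lceil nw'\delta\rceil),&\theta<1.\end{cases}$$
In both cases the choice of $v$ gives
$$\pi_0\sim t^{-\theta},\qquad w\delta\lesssim\pi_0\lesssim ww',\qquad t\pi_0\sim nww'\delta^2,\qquad t\le n.$$
Take $\pi=c\pi_0$, $a_k=0$, and $\eta_k\in\{-1,1\}$ with mean $c\sigma_kw\delta/\pi_0$. Proposition 2.3 applies, with $\delta'\sim\delta$.

Given the bursts that start in $(1-t,n]$, with their sets $\mathcal K$ and variables $\eta_k$, the law of the sample does not depend on $\sigma$. The expected number of these bursts that select $Q_k$ is at most $2n(\pi/t)(w'/w)$. So changing $\sigma_k$ costs
$$\mathrm{KL}\lesssim\frac{n\pi_0w'}{tw}\Big(\frac{w\delta}{\pi_0}\Big)^2\sim1 .$$
Now (24) gives $w\delta^p\sim n^{-p\nu_1}$. This completes (9a).

*Step 4: the exponent $\nu_2$.* Here one burst cancels the signal in its cube once the order is forgotten. We have $\beta\le1$, so $v\le\delta$. Choose $v$ with
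$$v^{1+\lambda+\theta(1+\beta)}\sim n^{-\theta}.$$
Then $(nv\delta)^{-\theta}\sim wv\to0$. Take
$$a_k=c\delta\sigma_k,\qquad\eta_k=-\sigma_k,\qquad t=\lceil cnv\delta\rceil,\qquad\pi=c'wv,$$
with $c'$ small compared with $c$. Proposition 2.3 applies, with $\delta'=\frac12(c\delta-\pi'/w)\sim\delta$.

Fix $k$. For a small constant $\kappa>0$ that does not depend on $c$, we can write
$$f_0+\sum_la_lu_l=c\delta v\,f_k^{\sigma_k}+\kappa v\,\frac{f_k^{+1}+f_k^{-1}}2+f_{\rm rest},$$
where $f_{\rm rest}\ge0$ does not depend on $\sigma_k$. Accordingly, each observation has one of four types:

- *signal*, with probability $c\delta v/2$, drawn from $f_k^{\sigma_k}$;
- *fair*, with probability $\kappa v/2$, drawn from $f_k^{+1}$ or $f_k^{-1}$ according to a fair coin;
- *burst*, drawn from the density $f_k^{-\sigma_k}$ of a burst that selected $Q_k$;
- *other*.

Let $N_s,N_f,N_b$ count the first three types. Condition on the starting times and cubes of all bursts, on the types, and on the values of the observations of type *other*. The law of this information does not depend on $\sigma_k$.

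Given it, the unordered sample depends on $\sigma_k$ only through the number of draws from $f_k^{+1}$. This number is $\mathrm{Bin}(N_f,\frac12)+N_s$ if $\sigma_k=1$, and $\mathrm{Bin}(N_f,\frac12)+N_b$ if $\sigma_k=-1$. The binomial law is unimodal, with largest atom at most $N_f^{-1/2}$. So the conditional total variation distance is at most
$$|N_s-N_b|/\sqrt{N_f}. \tag{25}$$

Let $\mathcal E$ be the event that exactly one burst selecting $Q_k$ starts in $(1-t,n]$, that it starts in $[1,n-t]$, and that no other burst starts in the next $t-1$ steps. Since $n\pi/(tm)\sim(c'/c)\,v/\delta$ is small,
$$P(\mathcal E)\ge(n-t)\frac\pi{tm}\Big(1-\pi-\frac{2n\pi}{tm}\Big)\gtrsim\frac v\delta .$$
Given $\mathcal E$, the counts $N_b,N_s,N_f$ have laws $\mathrm{Bin}(t,\frac12)$, $\mathrm{Bin}(n,c\delta v/2)$ and $\mathrm{Bin}(n,\kappa v/2)$. The first two means differ by at most $\frac12$, so $E(|N_s-N_b|\mid\mathcal E)\le2\sqrt t$. Also $N_f\ge\kappa nv/4$ with probability tending to one. By (25), the mean conditional distance on $\mathcal E$ is at most $4\sqrt{c/\kappa}+o(1)$, which is below $\frac12$ for small $c$.

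Thus neighbouring laws of the unordered sample have overlap $\gtrsim v/\delta$. For symmetric estimators, (24) gives
$$w\delta^p\,v/\delta\sim v^{p\beta+\lambda+1-\beta}\sim n^{-p\nu_2}.$$
Together with (9a), this completes (9b). □

**Proof of Corollary 1.1** For $\theta\ge1$, the ratio in (8b) equals
$$\frac{\beta+\lambda/p}{2\beta+(\lambda+\min\{\beta,1\})/\theta}. \tag{26}$$

(i) For $\theta\ge2$ the denominator of (26) is at most $1+2\beta$, so $\nu_1\ge\nu_0$. The ratio in (8c) is at least
$$\frac{(\beta+\lambda/p)+(1-\beta)/p}{(1+2\beta)+(1-\beta)}\ge\min\{\nu_0,1/p\}.$$
Since $\nu_0<1/2$, the claim for $p\le2$ follows.

(ii) For $s=2d$ and $\tilde p=1$ we have $\nu_0=2/5$. The point $\lambda=\beta=1$ gives $\nu_1\le3\theta/(4+4\theta)$, which is below $2/5$ when $\theta<8/7$.

Conversely, let $\theta\ge8/7$, so that $\theta/2>\nu_0$. For $(\lambda,\beta)\in\Gamma$ with $\lambda\le\beta$, put $x=\lambda+\beta$. Then $x\ge2\lambda$ and $x\ge s/d$, so $\nu_0\le x/(1+2x)$. The ratio (26) is at least $x/(1+2x)$ provided that
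$$1+\lambda-\frac\lambda{2x}\ge\frac78\min\{x,1+\lambda\}.$$
This is clear for $\lambda=0$. For $\lambda>0$ it holds at $x=2\lambda$ because $\lambda\le1$, and at $x=1+\lambda$ because $(1+\lambda)^2\ge4\lambda$. It holds between these points by concavity, and beyond them by monotonicity.

(iii) At the ends of $\Gamma$, the ratio in (8a) takes the values $(1+\beta_0)/(3+2\beta_0)$ and $\theta/p$. Since $p/\theta\ge2+1/(2\beta_0)\ge2+1/(1+\beta_0)$, part (i) gives $\nu=\nu_0=\theta/p$. The point $(1,\beta_0)$ in (8c) gives
$$p\nu_2\le\theta\,\frac{\theta(1+2\beta_0)+1-\beta_0}{2+\theta(1+\beta_0)},$$
which is below $\theta$ because $(\theta-1)\beta_0<1$. □
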